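# Transition times without saddles in the diffusion model of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diffusion model of stochastic gradient descent (SGD), the optimal batch size at a quadratic saddle can stay minimal up to a transition time, even if samples are free. On a convex quadratic, the largest batch always gives the lowest expected terminal loss. We ask whether this remains true for other convex losses, keeping the gradient covariance constant.

For isotropic noise and smooth rotation-invariant convex losses with a nondegenerate minimum, we give a necessary and sufficient condition for the largest batch to be optimal among all adaptive policies, at every noise level, horizon and initial point. It yields a sharp threshold: in dimension $d$, the largest batch is optimal for all rotation-invariant losses of condition number $\kappa$ if and only if $\kappa\le d+1$. Without symmetry, a small-batch phase can help for every $\kappa>1$.

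We also determine how much it can help. If $M$ is the ratio of the largest to the smallest batch size, no policy improves on the largest batch by more than a factor $3\kappa^2M^{1-1/\kappa}$. For large $M$ and a suitable loss in dimension $O_\kappa(\log M)$, a single switch from the smallest to the largest batch attains this bound up to a factor depending only on $\kappa$.

## 1 Introduction

Small batches are usually recommended for one of two reasons. They are cheap, and their noise helps SGD leave saddle points and poor local minima [3, 7]. Zhao et al. [16] capture both effects in one optimal control problem for a noisy quadratic model. If the quadratic is convex, only the cost of samples keeps their batch size below its maximum. At a saddle, they find a transition time $t^*$, independent of that cost, before which noise lowers the terminal loss.

Later work has refined the trade-off between cost and variance. Wang et al. [15] and Bordelon and Mori [2] derive optimal schedules for least-squares models. Li et al. [9] treat convex losses by optimizing an upper bound that decreases in every batch size. Perko [13] obtains nearly optimal schedules for non-quadratic losses in one dimension, for small step sizes and with a noise sensitivity that is taken to be positive.

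We ask whether the transition time needs a saddle: *can a smaller batch lower the expected terminal value of a strongly convex loss, and if so, when and by how much?* The works above do not decide this. The closest phenomenon we know is the Mpemba effect in statistical physics. There a hotter initial state [12], or a detour in the temperature [5], speeds up relaxation to equilibrium by suppressing the slowest eigenmode. The effect also occurs in single-well potentials [11]. That literature studies the late-time distance to equilibrium, whereas we compare the loss over all horizons and all adaptive policies.

We prove two main results for the diffusion model with constant covariance, and to our knowledge both are new. The first is an exact criterion for rotation-invariant losses and isotropic noise, which gives the threshold $\kappa=d+1$. The second identifies $M^{1-1/\kappa}$ as the largest possible gain over all dimensions and all losses of condition number $\kappa$, up to factors depending on $\kappa$. The optimality statement and the upper bound hold at every noise level.

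## 2 Continuous-time model for SGD

Following [10, 16], we model SGD with step size $\eta$ and batch size $m_t\in[m_{\min},m_{\max}]$ by

$$d\theta_t=-\nabla f(\theta_t)\,dt+\sqrt{2\varepsilon_t\Sigma}\;dB_t,\qquad \varepsilon_t=\frac{\eta}{2m_t},\qquad \theta_t\in\mathbb R^d. \tag{1}$$

The covariance $\Sigma\succeq0$ is constant, as in [16]. Their step-size adjustment factor has been absorbed into $\eta$ and the unit of time. We write

$$\varepsilon=\frac{\eta}{2m_{\max}}>0,\qquad M=\frac{m_{\max}}{m_{\min}}>1,$$

so that $\varepsilon\le\varepsilon_t\le M\varepsilon$. The gradient flow of $f$ is denoted by $\phi_t$.

Convex losses are normalized by $\min f=0$. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex losses with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. We call $f$ *regular* if it is $C^\infty$ and each of its derivatives of order at least two is bounded.

## 3 Optimal control

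A *policy* is a progressively measurable process $m$ with values in $[m_{\min},m_{\max}]$. This includes feedback rules that know $f$ and observe the whole past. For a horizon $T$ and an initial point $\theta_0$, its cost is

$$J(m)=\mathbb E f(\theta_T). \tag{2}$$

This is the objective of [16] with free samples, which isolates the effect of the noise. The *two-phase schedule* $m^{t^*}$ uses $m_{\min}$ up to a deterministic time $t^*$ and $m_{\max}$ afterwards. If it beats $m_{\max}$ in (2), it also does so when samples have a price.

Let $u(s,\theta)$ be the expected loss after time $s$, starting from $\theta$ and using the constant batch size $m_{\max}$. Define

$$w(s,\theta)=\operatorname{tr}\big(\Sigma\nabla^2u(s,\theta)\big).$$

**Lemma 3.1** *For a regular loss and any policy (see A.1),*

$$J(m)-J(m_{\max})=\mathbb E\int_0^T(\varepsilon_t-\varepsilon)\,w(T-t,\theta_t)\,dt. \tag{3}$$

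*Hence $m_{\max}$ is optimal if $w\ge0$ everywhere. If $w(T,\theta_0)<0$, then $J(m^{t^*})<J(m_{\max})$ for all small $t^*>0$.*

This is the standard verification argument, familiar from volatility comparison in finance [4]. For $f=\frac12\sum_i\lambda_i\theta_i^2$ and $\Sigma=\operatorname{diag}(\sigma_i)$, one finds $w=\sum_i\sigma_i\lambda_ie^{-2\lambda_is}$. The sign change of this sum defines the transition time in [16].

The usual way to prove $w\ge0$ is to show that the diffusion preserves convexity. Here that is possible only for quadratic $f$: applied to the functions $\pm\theta_i$, it forces the drift to be affine. We must therefore use the fact that the same function $f$ is both the potential and the terminal cost.

## 4 Results

We begin with rotation-invariant losses. In dimension one these are the even losses.

**Theorem 4.1** *Let $\Sigma=I$, and let $f(\theta)=F(|\theta|)$ be regular and convex with $F''(0)>0$. Consider the condition*

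$$F''(r)-(d-1)\frac{F'(r)}{r}\;\le\;2F''(\rho)\qquad\text{for all }0<\rho\le r. \tag{4}$$

*(a) If (4) holds, then $J(m_{\max})\le J(m)$ for every policy, step size, batch range, horizon and initial point.*

*(b) If (4) fails, there is a horizon $T$ with the following property. For every sufficiently small $\varepsilon$ and every $M>1$, there are $\theta_0$ and $t^*$ with $J(m^{t^*})<J(m_{\max})$.*

The proof is in A.2. Condition (4) says exactly that an infinitesimal amount of noise never improves gradient flow to first order. The theorem shows that this zero-noise test already decides optimality for all noise levels and all policies together.

The condition fails when the current radial curvature is too *large* compared with the curvature closer to the minimum. A local quadratic model cannot detect this, since it is convex at every point.

**Corollary 4.2** *Let $\Sigma=I$, and fix $d$, $0<\mu\le L$, the step size and the batch range. The largest batch is optimal for every rotation-invariant $f\in\mathcal F_{\mu,L}$, every horizon and every initial point if and only if (see A.3)*

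$$\kappa\le d+1. \tag{5}$$

The symmetry cannot be dropped, even for nearly quadratic losses.

**Proposition 4.3** *Let $\Sigma=I$, and fix $d\ge1$, $0<\mu<L$, the step size and the batch range. There is a regular $f\in\mathcal F_{\mu,L}$ such that, for every sufficiently large $T$, there are $\theta_0$ and $t^*$ with $J(m^{t^*})<J(m_{\max})$ (see A.4).*

The improvements obtained from Lemma 3.1 may be tiny. The next theorem determines how large an improvement can be.

**Theorem 4.4** *Let $0<\mu<L$.*

*(a) For every dimension, constant covariance, $f\in\mathcal F_{\mu,L}$, horizon, initial point and policy,*

$$J(m_{\max})\le3\kappa^2M^{1-1/\kappa}\,J(m). \tag{6}$$

*(b) There are $c,C>0$, depending only on $\kappa$, with the following property. Let $M\ge C$, $d\ge C\ln M$ and $\Sigma=I$. For every step size there are $f\in\mathcal F_{\mu,L}$, an initial point and times $0<t^*<T$ such that*

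$$J(m_{\max})\ge c\,M^{1-1/\kappa}\,J(m^{t^*}). \tag{7}$$

The proofs are in A.5 and A.6. In part (b), the transition time does not depend on $M$. The two-phase schedule reaches the noise floor of the largest batch, up to a constant factor, at time $\frac{\ln M}{2L}+O(1)$. The largest batch alone needs time at least $\frac{\ln M}{2\mu}-O(1)$. On this instance, a small-batch phase of bounded length thus shortens training by a factor that approaches at least $\kappa$ as $M\to\infty$.

## 5 Examples

**Huber-type losses.** If $F''\ge0$ is nonincreasing, then (4) holds. With isotropic noise, the largest batch is therefore optimal for $\sqrt{1+|\theta|^2}-1+\frac\mu2|\theta|^2$, whatever the condition number. The sign condition $F'''\le0$ also appears in work of Kim and Milman [6] on the preservation of log-concavity. Condition (4) allows $F''$ to oscillate.

**A quartic loss.** Suppose that $F(r)=r^2/2+r^4/4$ on $[0,2]$, with any regular convex continuation. At $r=2$ the left side of (4) equals $18-5d$, while $2F''(0)=2$. So Theorem 4.1(b) applies for $d\le3$.

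**Sums over blocks.** Let $f=\sum_jF_j(|\theta^{(j)}|)$, where the noise is independent between blocks and isotropic within each block. Then $u$ and $w$ are sums over blocks. The largest batch is thus optimal if each block satisfies the hypotheses of Theorem 4.1(a). This covers diagonal $\Sigma\succ0$ and separable losses whose terms are even, regular and have condition number at most $2$ each. The overall condition number is unrestricted.

**Discrete SGD.** The strict improvements above also occur for mini-batch SGD on a finite sum. Take an example for (1) with $\Sigma=I$, step size $\eta_0$ and integer batch sizes. Set $f_i(\theta)=f(\theta)+\langle\xi_i,\theta\rangle$, where $\xi_i$ runs over $\{\pm\sqrt{\eta_0/\eta}\}^d$, and run $\lfloor T/\eta\rfloor$ steps of size $\eta$, sampling with replacement. As $\eta\to0$, Donsker's theorem and Gronwall's inequality give convergence in law to (1) for both schedules. Fourth moments stay bounded, so the expected losses converge too.

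## 6 Discussion

A transition time does not need negative curvature. Variation of positive curvature is enough, and the resulting gain can be a power of the batch-size range. For rotation-invariant losses with isotropic noise, (4) says exactly how much variation is harmless.

Our results have several limitations. The covariance is constant, and the optimality statements and the bound (6) concern the diffusion model only. Theorem 4.1 compares each policy with the constant largest batch and does not order two arbitrary schedules. The loss in Theorem 4.4(b) is built for the purpose, and its constants are far from practical. We do not know the largest gain in a fixed dimension, or the analogue of (4) for state-dependent noise.

## A Appendix

### A.1 Preliminaries and proof of Lemma 3.1

**Scaling.** Replacing $(f,\theta_0,\varepsilon)$ by $(\ell^2f(\cdot/\ell),\ell\theta_0,\ell^2\varepsilon)$ preserves $\mathcal F_{\mu,L}$ and multiplies every cost by $\ell^2$. Multiplying $f$ and $\varepsilon$ by the same constant amounts to a change of time. When constructing examples, we may therefore choose $\varepsilon$ and the common scale of $\mu$ and $L$ freely.

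**Smoothing.** Convolve $f\in\mathcal F_{\mu,L}$ with a radial mollifier and subtract the minimum. The result is a regular loss in the same class, and it is rotation-invariant if $f$ is. As the mollifier shrinks, the losses and their gradients converge uniformly. By Gronwall's inequality, $J(m)$ converges for each fixed process $m$. It is thus enough to prove non-strict inequalities between costs for regular losses.

**Coupling.** Let $f\in\mathcal F_{\mu,L}$. Let $\theta$ and $\theta'$ solve (1) with the same initial point and Brownian motion, and with noise levels $\varepsilon_t,\varepsilon_t'\ge0$ satisfying $(\sqrt{\varepsilon_t}-\sqrt{\varepsilon_t'})^2\le\delta$. Itô's formula gives

$$\tfrac{d}{dt}\mathbb E|\theta_t-\theta'_t|^2\le-2\mu\,\mathbb E|\theta_t-\theta'_t|^2+2\delta\operatorname{tr}\Sigma,$$

and hence

$$\mathbb E|\theta_t-\theta_t'|^2\le\delta\operatorname{tr}\Sigma/\mu. \tag{8}$$

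**Proof of the lemma.** For regular $f$, the derivatives of the stochastic flow with respect to the initial point are bounded on finite time intervals [8]. Thus $u$ is smooth, and its spatial derivatives of order at least one grow at most linearly, uniformly for $s\le T$. It solves

$$\partial_su=\varepsilon w-\nabla f\cdot\nabla u,\qquad u(0,\cdot)=f.$$

Itô's formula for $u(T-t,\theta_t)$ gives (3). For $m^{t^*}$, the right side of (3) is $(M-1)\varepsilon\int_0^{t^*}\mathbb E\,w(T-t,\theta_t)\,dt$. The integrand tends to $w(T,\theta_0)$ as $t\to0$, which proves the last claim. ∎

### A.2 Proof of Theorem 4.1

Here $u$ is radial, $w=\Delta u$, and $F'>0$ on $(0,\infty)$. Primes denote derivatives in $r=|\theta|$. Put

$$k=\frac{d-1}{r},\qquad W=F''-kF',\qquad \mathcal Lg=\varepsilon(g''+kg')-F'g'.$$

Condition (4) reads $W(r)\le2F''(\rho)$ for $0<\rho\le r$.

**Part (b).** Let $\rho=\rho(s,r)$ be the radius of the gradient flow at time $s$, started at radius $r$. Then $\partial_r\rho=F'(\rho)/F'(r)$. The function $u_0=F(\rho)$ therefore satisfies $u_0'=F'(\rho)^2/F'(r)$ and

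$$\Delta u_0=\frac{F'(\rho)^2}{F'(r)^2}\,\big(2F''(\rho)-W(r)\big). \tag{9}$$

If (4) fails, then by continuity it fails for a pair $\rho<r$. The flow from $r$ reaches $\rho$ at some time $T>0$, so $u_0(T,\cdot)$ is not subharmonic. As $\varepsilon\to0$, we have $u(T,\cdot)\to u_0(T,\cdot)$ locally uniformly. Such limits preserve subharmonicity. Hence $w(T,\cdot)$ is negative somewhere for every small $\varepsilon$, and Lemma 3.1 applies.

**Part (a).** Fix $T$ and $r_0>0$. By Lemma 3.1 and continuity, it suffices to show that $w(s,r_0)\ge0$ for $s\le T$.

Let $p=u'$, so that $w=p'+kp$ and $\partial_su=\varepsilon w-F'p$. Differentiating, and using $(F'p)'=F'w+Wp$, gives

$$(\partial_s-\mathcal L)p=(\varepsilon k'-F'')p,\qquad(\partial_s-\mathcal L)w=-2F''w-W'p. \tag{10}$$

The term $W'p$ has no sign, so the maximum principle does not apply to $w$. We remove it by passing to $w-zp$, for a function $z(r)$ that vanishes at $r_0$. This is a Darboux transformation, used in the spirit of Sturm's comparison with separated solutions (see [1]).

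*Step 1: positivity of $p$.* The function $q=p/r$ extends smoothly and evenly across $r=0$, and it is bounded for $s\le T$. By (10),

$$\partial_sq=\varepsilon\Big(q''+\frac{d+1}{r}q'\Big)-F'q'-\Big(F''+\frac{F'}{r}\Big)q.$$

This is the radial form of a parabolic equation on $\mathbb R^{d+2}$ with Lipschitz drift and bounded potential. Its initial value $F'(r)/r$ is positive, also at $r=0$. The Feynman–Kac formula gives $q>0$ on $[0,T]\times[0,\infty)$. Consequently $p>0$ for $r>0$. Moreover, as $r\to0$,

$$p'-\frac pr=rq'\to0,\qquad\frac{rw}{p}=d+\frac{rq'}{q}\to d, \tag{11}$$

uniformly in $s\le T$.

*Step 2: a Riccati equation.* Let $\lambda=\min_{[0,r_0]}F''\ge0$. By this definition and by (4),

$$F''\ge\lambda\ \text{ and }\ F'\ge\lambda r\ \text{ on }(0,r_0],\qquad W\le2\lambda\ \text{ on }[r_0,\infty). \tag{12}$$

Define

$$\mathcal R[z]=\varepsilon\big(z'+z(z-k)\big)-F'z-W,$$

and let $z$ be the maximal solution in $(0,\infty)$ of $\mathcal R[z]=-2\lambda$ with $z(r_0)=0$. For any $\tilde z$,

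$$\mathcal R[\tilde z]-\mathcal R[z]=\varepsilon(\tilde z-z)'+\big(\varepsilon(\tilde z+z-k)-F'\big)(\tilde z-z). \tag{13}$$

After multiplication by a positive integrating factor, the derivative of $\tilde z-z$ thus has the sign of $\mathcal R[\tilde z]+2\lambda$.

To the right of $r_0$ we have $\mathcal R[0]=-W\ge-2\lambda$, so $z\le0$ there. It follows that

$$\varepsilon z'=-\varepsilon z^2+(\varepsilon k+F')z+W-2\lambda\le0\qquad(r\ge r_0). \tag{14}$$

Let $r_1\le\infty$ be the right endpoint of the interval of existence. If $r_1<\infty$, then $z\to-\infty$ at $r_1$.

To the left of $r_0$ we compare with $\bar z=k+\lambda/F'$. By (12),

$$\mathcal R[\bar z]=\varepsilon\left[k\Big(\frac{\lambda}{F'}-\frac1r\Big)+\frac{\lambda(\lambda-F'')}{F'^2}\right]-\lambda-F''\le-2\lambda.$$

Since $\bar z(r_0)\ge0=z(r_0)$, identity (13) gives $z\le\bar z$ for $r\le r_0$. The Riccati equation also bounds $z'$ from above on compact subsets of $(0,r_0]$, because its right side is a concave quadratic in $z$. So $z$ cannot tend to $-\infty$ at a positive radius as $r$ decreases. Hence $z$ exists on all of $(0,r_1)$.

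*Step 3: the transformed equation.* Set $v=w-zp$. Using (10) and $p'=v+(z-k)p$, we obtain

$$\begin{aligned}(\partial_s-\mathcal L)v&=-2F''(v+zp)-W'p-z(\varepsilon k'-F'')p+p\,\mathcal Lz+2\varepsilon z'p'\\&=2(\varepsilon z'-F'')\,v+(\mathcal R[z])'\,p.\end{aligned}$$

Since $\mathcal R[z]$ is constant,

$$(\partial_s-\mathcal L)v=b\,v,\qquad b=2(\varepsilon z'-F''). \tag{15}$$

We record four facts, each uniform in $s\le T$.

1. We have $v(0,r)=F''+(k-z)F'\ge0$. For $r\le r_0$ this follows from $z\le\bar z$ and (12). For $r\ge r_0$ it follows from $z\le0$.
2. For $r\le r_0$ we have $v\ge p'-\lambda p/F'\ge p'-p/r$. By (11), $\liminf_{r\to0}v\ge0$.
3. If $r_1<\infty$, then $v\to+\infty$ at $r_1$ by Step 1. If $r_1=\infty$, then $v\ge w\ge-C(1+r)$ for $r\ge r_0$.
4. On the set $\{v<0\}$, the coefficient $b$ is at most a constant $b^*\ge0$.

To prove the fourth fact, note that $b\le0$ for $r\ge r_0$ by (14), and that $b$ is continuous on $(0,r_0]$. For small $r$, the inequality $v<0$ and (11) imply

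$$z>\frac wp\ge\frac{d-1/2}{r}\ge k+\frac{F'}{\varepsilon}.$$

Then $\varepsilon z'=-z\big(\varepsilon(z-k)-F'\big)+W-2\lambda\le F''$, so again $b\le0$.

*Step 4: the maximum principle.* Let $H=\delta e^{Ks}(1+r^2)$ with $\delta>0$ and $K>b^*+2\varepsilon d$. By facts 1–3, $v+H$ is positive at $s=0$ and near both ends of $(0,r_1)$.

Suppose that it vanishes somewhere, and consider a zero with the smallest $s$. At that point $(\partial_s-\mathcal L)(v+H)\le0$ and $v=-H<0$. But $\mathcal L(1+r^2)\le2\varepsilon d$, so (15) and fact 4 give

$$(\partial_s-\mathcal L)(v+H)\ge(K-b^*-2\varepsilon d)H>0.$$

This is a contradiction. Letting $\delta\to0$ yields $v\ge0$. Since $z(r_0)=0$, we conclude that $w(s,r_0)=v(s,r_0)\ge0$. ∎

### A.3 Proof of Corollary 4.2

Let $\kappa\le d+1$. By smoothing, we may assume that $f$ is regular. Since $\mu\le F''\le L$ and $F'(r)/r\ge\mu$,

$$W(r)\le L-(d-1)\mu\le2\mu\le2F''(\rho).$$

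Thus Theorem 4.1(a) applies.

Let $\kappa>d+1$. Choose a smooth nondecreasing $F''$ that equals $\mu$ on $[0,1]$ and $L$ on $[1+\delta,\infty)$, with $F(0)=F'(0)=0$. As $\delta\to0$,

$$W(1+\delta)\to L-(d-1)\mu>2\mu=2F''(1).$$

So (4) fails for small $\delta$. Theorem 4.1(b) gives an example for small $\varepsilon$, and scaling gives one for the prescribed $\varepsilon$. ∎

### A.4 Proof of Proposition 4.3

We use the expansion in the slowest eigenmode, as in the analysis of the Mpemba effect [12]. By scaling, assume that $\varepsilon=1$ and $\mu<1<L$.

Take a nonzero smooth function $\psi\ge0$ with compact support in $(1,2)$. For small $\delta>0$, define

$$\varphi(x)=x+\delta\psi(x),\qquad h'=\frac{\varphi+\varphi''}{\varphi'},\qquad h(0)=0.$$

Then $h'(x)=x$ outside $(1,2)$, and $h''=1+O(\delta)$ uniformly. So $f(x,y)=h(x)+|y|^2/2$, with $y\in\mathbb R^{d-1}$, is a regular loss in $\mathcal F_{\mu,L}$.

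Let $\pi$ be the probability measure with density proportional to $e^{-h}$. The operator $-\partial_x^2+h'\partial_x$ on $L^2(\pi)$ is unitarily equivalent to a Schrödinger operator whose potential $h'^2/4-h''/2$ tends to infinity. Its spectrum is therefore discrete and simple, and its $j$-th eigenfunction, counted from $j=0$, has exactly $j$ zeros [14].

By construction, $-\varphi''+h'\varphi'=\varphi$, and $\varphi$ has exactly one zero. So $\varphi$ is the first nonconstant eigenfunction. Two integrations by parts give

$$\int h\varphi\,d\pi=\int h'\varphi'\,d\pi=\int\varphi''\,d\pi=\delta\int\psi''\,d\pi.$$

This is positive for small $\delta$, because $\int\psi''e^{-x^2/2}dx=\int\psi\,(x^2-1)e^{-x^2/2}dx>0$.

Let $u_1$ be the function $u$ of the one-dimensional loss $h$. The eigenfunction expansion gives

$$e^s\Big(u_1(s,\cdot)-\int h\,d\pi\Big)\to A\varphi\quad\text{in }L^2(\pi),\qquad A>0.$$

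Since $w=u_1''+(d-1)e^{-2s}$, it follows that $e^sw\to A\delta\psi''$ in the sense of distributions. The function $\psi''$ is negative on some interval. Hence $w(T,\cdot)$ is negative somewhere for every large $T$, and Lemma 3.1 applies. ∎

### A.5 Proof of Theorem 4.4(a)

Assume that $f$ is regular, and put $S=\varepsilon\operatorname{tr}\Sigma$. Let $A(t)$ and $\bar A(t)$ be the expected losses at time $t$ under $m$ and $m_{\max}$. Itô's formula and the bounds $2\mu f\le|\nabla f|^2\le2Lf$ give

$$A'\ge-2LA+\mu S,\qquad\bar A'\le-2\mu\bar A+LS.$$

Set $s=\min\{T,\frac{\ln M}{2L}\}$ and $N=\frac{S}{2\kappa}(1-e^{-2Ls})$. Integrating over $[T-s,T]$, we get

$$A(T)\ge e^{-2Ls}A(T-s)+N,\qquad\bar A(T)\le e^{-2\mu s}\bar A(T-s)+\kappa^2N. \tag{16}$$

If $s=T$, then (6) follows from $A(0)=\bar A(0)$ and $e^{2(L-\mu)s}\le M^{1-1/\kappa}$.

Otherwise $e^{2Ls}=M$. The function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, so $f(\theta')\le2f(\theta)+L|\theta-\theta'|^2$. Applying (8) with $\delta=(M-1)\varepsilon$ gives, at all times,

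$$\bar A\le2A+\kappa(M-1)S=2A+2\kappa^2MN.$$

Inserting this into (16) yields

$$\begin{aligned}\bar A(T)&\le2M^{-1/\kappa}A(T-s)+\big(2\kappa^2M^{1-1/\kappa}+\kappa^2\big)N\\&\le3\kappa^2M^{1-1/\kappa}\big(M^{-1}A(T-s)+N\big)\\&\le3\kappa^2M^{1-1/\kappa}A(T).\qquad\blacksquare\end{aligned}$$

### A.6 Proof of Theorem 4.4(b)

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1\ge3$. Near its minimum, the loss will be slow along the positive $x$-axis and fast on the half-space $x\le0$. The small batch makes $|y|$ large, and there the gradient moves $x$ to the fast side.

By scaling, assume that $\mu=1-D$ and $L=1+D$ with $0<D<1$. The constants $c,C$ below depend only on $D$ and may change from line to line.

*Step 1: the loss.* Define

$$\tau(r)=\max\{0,1-|r-1|\},\qquad\Psi(r)=\int_0^r\tau,\qquad\psi(x)=-\operatorname{sign}(x)\Psi(|x|).$$

Then $|\psi|,|\psi'|\le1$, and $|\psi''|\le1$ almost everywhere.

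Fix a smooth $\beta_0:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $R>2$, let $\beta(y)=\beta_0(|y|/R)^2$. There is a constant $C_0$, independent of $n$ and $R$, such that

$$|\nabla\beta|\le C_0\sqrt\beta/R,\qquad\|\nabla^2\beta\|\le C_0/R^2.$$

Set

$$f=\tfrac12|\theta|^2+Dg,\qquad g(x,y)=\Psi(|y|)+(1-\beta(y))\,\psi(x)+\tfrac12\beta(y)\sin x.$$

The function $g$ has a Lipschitz gradient, and we bound its Hessian almost everywhere. For $|y|<R$, the eigenvalues are $\psi''(x)$, $\tau'(|y|)$ and $\tau(|y|)/|y|$, all of which lie in $[-1,1]$. For $|y|>2$, the term $\Psi(|y|)$ is constant. The Hessian form at $(\xi,\zeta)$ is then at most, in absolute value,

$$\Big(1-\frac\beta2\Big)\xi^2+\frac{3C_0\sqrt\beta}{R}|\xi||\zeta|+\frac{3C_0}{2R^2}|\zeta|^2\le\xi^2+\frac{9C_0^2+3C_0}{2R^2}|\zeta|^2.$$

Fix $R$ so that the last fraction is at most one. Then $\|\nabla^2g\|\le1$, and also $|\partial_xg|\le1$ and $|\nabla_yg|\le1$. Thus $f\in\mathcal F_{\mu,L}$, with minimizer $0$. Moreover,

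$$f=\tfrac\mu2x_+^2+\tfrac L2\big(x_-^2+|y|^2\big)\ \text{ for }|\theta|\le1,\qquad\partial_xf(0,y)=\tfrac D2\beta(y). \tag{17}$$

Put $a=D/(4L)<1/4$. Since $\partial_xf$ is nondecreasing and $L$-Lipschitz in $x$,

$$\partial_xf\ge0\ \text{ if }x\ge0,\qquad\partial_xf\ge D/4\ \text{ if }x\ge-a\text{ and }|y|\ge2R. \tag{18}$$

We choose the remaining parameters as follows, the value of $\varepsilon$ being free by scaling:

$$\theta_0=(1,0),\quad t^*=1+\frac{12}{D},\quad T=t^*+\frac{\ln M}{2L},\quad K=16(2R+1)^2e^{2t^*},\quad\varepsilon=\frac{K}{Mn}.$$

By (8), a run with batch size $m_{\max}$ stays within mean square distance $\varepsilon d/\mu\le C/M$ of the gradient flow from the same point.

*Step 2: the largest batch.* By (17), $\phi_t(\theta_0)=(e^{-\mu t},0)$. Hence $\mathbb E|\theta_t|^2\ge\frac12e^{-2\mu t}-C/M$ for all $t$. Since $\kappa>1$, for large $M$ this gives

$$J(m_{\max})\ge cM^{-1/\kappa}. \tag{19}$$

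*Step 3: the small-batch phase.* On $[0,t^*]$, the noise level of $m^{t^*}$ is $K/n$. Let $Z=(Z^x,Z^y)$ solve

$$dZ=-Z\,dt+\sqrt{2K/n}\,dB,\qquad Z_0=0.$$

Variation of constants and the bounds on $\nabla g$ give $|y_t-Z^y_t|\le1$ and $|\theta_t-Z_t|\le3$. In particular, each moment of $|\theta_{t^*}|$ is bounded uniformly in $n$ and $M$.

We can write $Z_t^y=e^{-t}\sqrt{K/n}\;\tilde B_{e^{2t}-1}$ for an $n$-dimensional Brownian motion $\tilde B$. The chi-squared tail bound gives $\mathbb P(|\tilde B_1|\le\sqrt n/2)\le e^{-cn}$. From radius at least $\sqrt n/2$, Brownian motion ever reaches radius $\sqrt n/4$ with probability at most $2^{-(n-2)}$. Outside these two events, the choice of $K$ gives $|Z_t^y|\ge2R+1$ on $[1,t^*]$.

Together with the Gaussian maximal inequality for the first coordinate $B^x$, this shows that the event

$$|y_t|\ge2R\ \text{ for all }t\in[1,t^*],\qquad\sup_{t\le t^*}\sqrt{2K/n}\,|B_t^x|\le a/2 \tag{20}$$

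has probability at least $1-Ce^{-cn}$.

On this event, the noise contributes at most $a$ to any increment of $x$. The drift is nonpositive while $x\ge0$, so $x_1\le1+a$. We claim that $x_{t^*}\le0$, and we may assume that $x_{t^*}>-a$.

- If $x_t>-a$ throughout $[1,t^*]$, then (18) gives $x_{t^*}\le1+2a-3<0$.
- Otherwise, apply (18) from the last time in $[1,t^*]$ at which $x_t=-a$. This gives $x_{t^*}\le-a+a=0$.

Therefore

$$\mathbb P(x_{t^*}>0)\le Ce^{-cn}. \tag{21}$$

*Step 4: the large-batch phase.* Strong convexity gives $|\phi_s(\theta)|\le e^{-\mu s}|\theta|$ for all $\theta$. By (18), the half-space $\{x\le0\}$ is invariant under the gradient flow. A trajectory in it reaches the unit ball by time $\mu^{-1}\ln\max\{1,|\theta|\}$, and by (17) it then contracts at rate exactly $L$. Hence

$$|\phi_s(\theta)|\le\max\{1,|\theta|\}^{\kappa}\,e^{-Ls}\qquad\text{for }x\le0,\ s\ge0.$$

Take $s=T-t^*$, so that $e^{-2Ls}=1/M$. Apply (8) conditionally on $\theta_{t^*}$, and use the Cauchy–Schwarz inequality on the event $\{x_{t^*}>0\}$. This gives

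$$\mathbb E|\theta_T|^2\le\frac2M\,\mathbb E\max\{1,|\theta_{t^*}|\}^{2\kappa}+2\big(\mathbb E|\theta_{t^*}|^4\big)^{1/2}\,\mathbb P(x_{t^*}>0)^{1/2}+\frac CM.$$

By (21), the right side is at most $C/M$ once $d\ge C\ln M$. Thus $J(m^{t^*})\le C/M$, and together with (19) this proves (7). ∎
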